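\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[authoryear,round]{natbib}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\F{\mathcal{F}}
\newcommand{\bL}{\bm{L}}
\newcommand{\Lbar}{\bar{\bm{L}}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\IW}{\mathrm{IW}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of Posterior Convergence in a Bayesian Model for
Forecasting Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An election forecast made during the count should become more reliable as
further rounds are declared. Deb, Roy and Das support their forecasting method
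with a theorem of this kind: in a normal model for batches of unequal size,
with hierarchical normal and inverse Wishart priors, the posterior means of the
mean vector and the covariance matrix are consistent. We give a short,
self-contained proof. The posterior is a conjugate posterior reweighted by a
bounded function. This gives a bound on one scalar quantity, which controls
both posterior means. The argument applies to arbitrary batch sizes and all
proper choices of the hyperparameters, and it strengthens convergence in
probability to almost sure convergence.
\end{abstract}

{\it Keywords: Election data, Hierarchical priors, Inverse Wishart
distribution, Posterior convergence, Stable estimation}.

\section{Introduction}\label{sec:intro}

In many elections the votes are announced in rounds, and there is great
interest in naming the winner before the last round is in. A forecaster must
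learn two things from the early rounds: the level of support for each
candidate, and how much that support fluctuates between rounds.
\citet{deb2024} model the transformed vote shares as normal vectors, so that
these two things become a mean $\bmu$ and a covariance matrix $\Sigma$. Their
main theorem says that, under a hierarchical prior, the posterior means of
$\bmu$ and $\Sigma$ converge to the true values as the number $K$ of rounds
grows. This note gives a simpler proof of that theorem.

\subsection{Motivating example}

The point to be settled is already visible with two candidates, where all
quantities are scalars. Let $\bar L$ be the weighted average of the
observations and $W$ the total weight, which is essentially the number of votes
counted. The posterior mean of the variance is then $(A+T)/(\nu+K-2)$. Here
$\nu$ is a hyperparameter, $A$ is a constant plus the weighted residual sum of
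squares, and
\[
T=W\,\E\left[(\mu-\bar L)^2\mid\text{data}\right].
\]
The law of large numbers takes care of $A$, so we need $T/K\to0$. It is not
enough to know that the posterior spread of $\mu$ tends to zero, because that
spread is multiplied by the average batch size $W/K$. This factor is about
$5000$ in the Bihar data of \citet{deb2024}, and the theorem places no upper
bound on it. We shall show that $T$ stays bounded.

\subsection{Related literature and our contribution}

The proof of \citet{deb2024} starts from the conditional distributions of their
Gibbs sampler. The error in the mean is split into two terms, which are treated
with a matrix inversion identity and norm bounds. The error in the covariance
is then split into three more terms. These estimates involve both $\Sigma$ and
the prior covariance $\Sigma_p$ of $\bmu$, whose posterior laws change with
$K$, and the uniform control that this requires is only sketched. We know of no
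other proof written for this model.

General theory offers longer routes. The theorem of \citet{doob1949} covers
only prior-almost every parameter value. That of \citet{schwartz1965} concerns
identically distributed data and gives concentration of the posterior, after
which posterior means still need a uniform integrability argument.
\citet{ibragimov1973} obtain limit theorems for Bayes estimators under general
regularity conditions. Closer to the present model, \citet{wong1988} proves
asymptotic normality of products of $t$ densities, which is the form taken here
by the marginal posterior of $\bmu$. \citet{sarkar2023} treat mixtures of
inverse Wishart priors in growing dimension, with a prior covariance for the
mean that is proportional to $\Sigma$.

Our proof compares the posterior with the one obtained from a flat prior on
$\bmu$. This idea is classical. It is the principle of stable estimation of
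\citet{edwards1963}, and \citet{ley2017} use the same reweighting to bound the
effect of a prior on a scalar parameter. The form of the flat-prior posterior
is a textbook calculation \citep[Section~3.6]{gelman2013}. From
\citet{deb2024} we keep the use of the conditional mean of $\Sigma$ given
$\bmu$, together with the law of large numbers. Our contribution is to observe
that the comparison bounds $T$ in one line, and that this single bound replaces
the separate estimates for the two parameters. No posterior moment of
$\Sigma_p$, bound on a matrix inverse or general consistency theorem is needed,
and no result of \citet{deb2024} is assumed.

\subsection{Organization}

Section~\ref{sec:methods} sets up the model and states the theorem.
Section~\ref{sec:conclusion} comments on its scope, and
Section~\ref{sec:proofs} contains the proofs.

\section{Methods}\label{sec:methods}

\subsection{Preliminaries}

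There are $C\geqslant2$ candidates, and we put $d=C-1$. The $j^{th}$ batch
contains $n_j\geqslant1$ votes, has weight $w_j=n_j+0.5$, and is summarized by
a vector $\bL_j\in\R^d$. We write $\F_K$ for the sigma-field generated by
$\bL_1,\ldots,\bL_K$. The norm $\norm{\cdot}$ is the Euclidean norm for vectors
and the Frobenius norm for matrices, so that
$\norm{\bm{x}\bm{x}^T}=\norm{\bm{x}}^2$. Since $d$ is fixed, the choice of norm
does not affect the results.

For a positive definite $d\times d$ matrix $B$ and $r>d-1$, the inverse Wishart
distribution $\IW(B,r)$ has density
\begin{equation}\label{eq:iw}
c_{d,r}\,|B|^{r/2}\,|\Sigma|^{-(r+d+1)/2}
\exp\left[-\tfrac12\tr(B\Sigma^{-1})\right]
\end{equation}
on the positive definite matrices, where $c_{d,r}$ does not depend on $B$. For
$r>d+1$ its mean is $B/(r-d-1)$. See \citet[Section~7.7]{anderson2003} for both
facts.

\subsection{Model framework and main results}

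In the model of \citet{deb2024}, the observations are independent given the
parameters, with
\begin{equation}\label{eq:model}
\bL_j\sim\N_d(\bmu,\Sigma/w_j),\qquad j=1,2,\ldots
\end{equation}
Under the prior, $\Sigma$ is independent of $(\bmu,\Sigma_p)$, and
\begin{equation}\label{eq:prior}
\bmu\mid\Sigma_p\sim\N_d(\balpha,\Sigma_p),\qquad
\Sigma_p\sim\IW(\Psi_p,\nu_p),\qquad \Sigma\sim\IW(\Psi,\nu).
\end{equation}
The vector $\balpha$, the positive definite matrices $\Psi,\Psi_p$ and the
numbers $\nu,\nu_p>d-1$ are fixed but arbitrary. Let $\Pi_K(\cdot\mid\F_K)$ be
the posterior distribution and $\E[\,\cdot\mid\F_K]$ the posterior expectation,
and put $\bmu_{PM}=\E[\bmu\mid\F_K]$ and $\Sigma_{PM}=\E[\Sigma\mid\F_K]$. An
unconditioned $\E$ refers to the true law of the data.

\begin{theorem}\label{thm:main}
Suppose that the data follow \eqref{eq:model} with true values
$\bmu_0\in\R^d$ and $\Sigma_0$ positive definite, and that the prior is
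\eqref{eq:prior}. Then, for any sequence of batch sizes,
\[
\bmu_{PM}\to\bmu_0\quad\text{and}\quad\Sigma_{PM}\to\Sigma_0
\qquad\text{almost surely as }K\to\infty.
\]
In particular, for every $\epsilon>0$,
\begin{equation}\label{eq:original}
\E\left[\Pi_K\left(\norm{\bmu_{PM}-\bmu_0}>\epsilon\mid\F_K\right)\right]\to0,
\qquad
\E\left[\Pi_K\left(\norm{\Sigma_{PM}-\Sigma_0}>\epsilon\mid\F_K\right)\right]\to0.
\end{equation}
\end{theorem}

The two limits in \eqref{eq:original} are the theorem of \citet{deb2024}. The
posterior means are functions of the data, so each posterior probability there
is an indicator. Thus \eqref{eq:original} asserts convergence in probability,
which follows from almost sure convergence.

\begin{remark}\label{rem:concentration}
The whole posterior concentrates as well. Almost surely, for every
$\epsilon>0$,
\[
\Pi_K\left(\norm{\bmu-\bmu_0}+\norm{\Sigma-\Sigma_0}>\epsilon\mid\F_K\right)\to0.
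\]
\end{remark}

\section{Conclusions}\label{sec:conclusion}

The hierarchy in \eqref{eq:prior} plays a small part in the theorem. The proof
uses only that the marginal prior density of $\bmu$ is bounded, continuous and
positive, so any other prior with these properties may take its place. Of the
weights, it uses only that $w_j\geqslant1$.

Like the original proof, ours takes the data to come from the normal model
\eqref{eq:model}, which \citet{deb2024} adopt as an approximation for
transformed multinomial counts. The law of the data enters only through the two
limits in \eqref{eq:limits} below. The posterior means therefore converge along
any data sequence that has these limits, whether or not it is normally
distributed.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K\geqslant3$, so that $\nu+K-d-2>0$. Suppressing the dependence on $K$,
put
\[
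W=\sum_{j=1}^Kw_j\geqslant K,\qquad
\Lbar=\frac1W\sum_{j=1}^Kw_j\bL_j,\qquad
A=\Psi+\sum_{j=1}^Kw_j(\bL_j-\Lbar)(\bL_j-\Lbar)^T.
\]
Since $\sum_jw_j(\bL_j-\Lbar)=\bm0$, for every $\bmu$ we have
\begin{equation}\label{eq:squares}
\Psi+\sum_{j=1}^Kw_j(\bL_j-\bmu)(\bL_j-\bmu)^T=A+W(\bmu-\Lbar)(\bmu-\Lbar)^T.
\end{equation}

\medskip\noindent{\it Step 1: the data.}
For each $K$, the vector $\bZ_K=\sqrt W(\Lbar-\bmu_0)$ has law
$\N_d(\bm0,\Sigma_0)$. Hence $\E\sum_K\norm{\bZ_K}^4/K^2<\infty$, and so
$W\norm{\Lbar-\bmu_0}^2/K\to0$ almost surely. Now take $\bmu=\bmu_0$ in
\eqref{eq:squares} and divide by $K$. The left side tends to $\Sigma_0$ by the
strong law of large numbers, because the vectors $\sqrt{w_j}(\bL_j-\bmu_0)$ are
iid $\N_d(\bm0,\Sigma_0)$. Thus, almost surely,
\begin{equation}\label{eq:limits}
\Lbar\to\bmu_0,\qquad A/K\to\Sigma_0.
\end{equation}
Fix a data sequence for which \eqref{eq:limits} holds.

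\medskip\noindent{\it Step 2: comparison with a flat prior.}
Integrating out $\Sigma_p$ by means of \eqref{eq:iw}, with $r=\nu_p+1$, shows
that the prior density of $\bmu$ is proportional to
$|\Psi_p+(\bmu-\balpha)(\bmu-\balpha)^T|^{-(\nu_p+1)/2}$, and hence to
\[
g(\bmu)=\left[1+(\bmu-\balpha)^T\Psi_p^{-1}(\bmu-\balpha)\right]^{-(\nu_p+1)/2}.
\]
This function is continuous, and $0<g\leqslant1$. By \eqref{eq:squares}, the
posterior density of $(\bmu,\Sigma)$ is proportional to
\begin{equation}\label{eq:posterior}
g(\bmu)\,|\Sigma|^{-(\nu+K+d+1)/2}
\exp\left[-\tfrac12\tr(A\Sigma^{-1})
-\tfrac W2(\bmu-\Lbar)^T\Sigma^{-1}(\bmu-\Lbar)\right].
\end{equation}
Without the factor $g$, this is proportional to the density of the law $Q_K$
under which $\Sigma\sim\IW(A,\nu+K-1)$ and
$\bmu\mid\Sigma\sim\N_d(\Lbar,\Sigma/W)$. For that law,
\[
W\,\E_{Q_K}\norm{\bmu-\Lbar}^2=\E_{Q_K}\tr\Sigma
=\frac{\tr A}{\nu+K-d-2}\to\tr\Sigma_0.
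\]
As $W\to\infty$ and $\Lbar\to\bmu_0$, the law of $\bmu$ under $Q_K$ converges
weakly to the point mass at $\bmu_0$, so $\E_{Q_K}g(\bmu)\to g(\bmu_0)>0$.
Using $g\leqslant1$, we obtain
\begin{equation}\label{eq:key}
T:=W\,\E\left[\norm{\bmu-\Lbar}^2\mid\F_K\right]
=\frac{W\,\E_{Q_K}\left[g(\bmu)\norm{\bmu-\Lbar}^2\right]}{\E_{Q_K}g(\bmu)}
\leqslant\frac{W\,\E_{Q_K}\norm{\bmu-\Lbar}^2}{\E_{Q_K}g(\bmu)}
\to\frac{\tr\Sigma_0}{g(\bmu_0)}.
\end{equation}
Thus $T$ is finite for every $K\geqslant3$, and bounded as $K\to\infty$.

\medskip\noindent{\it Step 3: the posterior means.}
By \eqref{eq:posterior}, the posterior law of $\Sigma$ given $\bmu$ is inverse
Wishart with $\nu+K$ degrees of freedom and scale matrix \eqref{eq:squares}.
Averaging its mean over $\bmu$ gives
\[
\Sigma_{PM}
=\frac{A+W\,\E\left[(\bmu-\Lbar)(\bmu-\Lbar)^T\mid\F_K\right]}{\nu+K-d-1}.
\]
Both posterior means therefore exist, and by Jensen's inequality
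\[
\norm{\bmu_{PM}-\Lbar}^2\leqslant\frac TW,\qquad
\left\|\Sigma_{PM}-\frac{A}{\nu+K-d-1}\right\|\leqslant\frac{T}{\nu+K-d-1}.
\]
Both bounds tend to zero by \eqref{eq:key}, and \eqref{eq:limits} completes the
proof.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:concentration}]
Keep the same data sequence. The claim for $\bmu$ follows from $T/W\to0$,
$\Lbar\to\bmu_0$ and Markov's inequality. For $\Sigma$, recall that the inverse
of an $\IW(B,r)$ matrix is Wishart with mean $rB^{-1}$. The scale matrix
\eqref{eq:squares} is at least $A$ in the positive semidefinite order, so
$\E[\Sigma^{-1}\mid\F_K]$ is at most $(\nu+K)A^{-1}$. If
$\lambda_1,\ldots,\lambda_d$ are the eigenvalues of
$\Sigma_0^{-1/2}\Sigma\,\Sigma_0^{-1/2}$, it follows that
\[
\E\left[\sum_{i=1}^d\left(\lambda_i+\lambda_i^{-1}-2\right)\Bigm|\F_K\right]
\leqslant\tr(\Sigma_0^{-1}\Sigma_{PM})+(\nu+K)\tr(\Sigma_0A^{-1})-2d\to0.
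\]
On $(0,\infty)$, the function $\lambda+\lambda^{-1}-2$ is nonnegative, and it
is bounded away from zero outside each neighbourhood of $1$. Markov's
inequality gives the claim for $\Sigma$.
\end{proof}

\end{document}
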